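# Zero Crossings Determine the Data Distribution in Almost Every Dimension, but Not in Dimension Twelve

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models, density ratio estimators and intrinsic dimension estimators all use the rate at which a data density changes under added Gaussian noise. We ask whether the sign of this rate identifies the data distribution. By the heat equation, this is Marr's conjecture on the zero crossings of the Laplacian of Gaussian, posed in the ambient dimension of the data. We prove the conjecture for all distributions with an exponential moment in a set of dimensions of density one. We also disprove it in dimension twelve, where the standard Gaussian is not identifiable. Finally, in every dimension, we prove it for generic light-tailed data and for data on compact manifolds of codimension at least two.

## 1 Introduction

Many unsupervised learning methods replace a data distribution $\mu$ on $\mathbb R^D$ by the densities $\rho_t$ obtained by adding Gaussian noise of variance $t$. The *time score* $\partial_t\log\rho_t(x)$ is learned in density ratio estimation (Choi et al. 2022) and used to estimate local intrinsic dimension (Kamkari et al. 2024). Related information can be learned by classifying noise levels (Yadin, Elata, and Michaeli 2024).

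Consider the Bayes classifier between two infinitesimally close noise levels. Its decision at $x$ is the sign of the time score. This gives an identifiability question about learning from hard labels: **do these decision boundaries determine $\mu$?**

Since $2\partial_t\rho_t=\Delta\rho_t$, the boundaries are the zero crossings of the Laplacian of Gaussian. They form one of the earliest representations proposed in computational vision (Marr and Hildreth 1980). The claim that they determine a signal up to a constant factor is known as *Marr's conjecture* (Marr 1982). Allen and Kon (2014) proved it for exponentially decaying signals on the line and left higher dimensions open.

We study the conjecture for data distributions in arbitrary ambient dimension. The answer turns out to depend on the arithmetic of $D$.

**Contribution.**

1. We prove that, for a set of dimensions of density one, zero crossings determine every distribution with an exponential moment. Any unbounded set of noise levels suffices (Theorem 5.1).
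2. We give an explicit family of positive densities on $\mathbb R^{12}$, all with Gaussian tails, that have the same zero crossings at every noise level (Theorem 5.4). Thus the conjecture is false in general, even for probability densities.
3. We prove that in every dimension the ambiguity is resolved by finitely many moments. There is no ambiguity for generic light-tailed data, or among compactly supported data of codimension at least two (Theorem 5.2 and Corollary 5.3).

## 2 Related work

Logan (1977) proved that zero crossings determine certain band-pass signals. Yuille and Poggio (1985) obtained multiscale uniqueness results for almost all polynomial signals. Hummel and Moniot (1989) studied reconstruction from zero crossings supplemented by gradient data. Meyer (1993) found distinct periodic functions with identical zero crossings at all scales. These functions do not decay, so they are not probability densities.

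**Moment-based results.** The closest work is that of Allen and Kon (2014). They expand the smoothed signal in its moments as the scale tends to infinity, and recover the moments recursively from the zero sets. In higher dimensions their result is conditional on a statement about the zero sets of Laplace–Hermite polynomials.

Our Lemmas 4.1 and 4.2 follow their idea of a large-scale moment expansion. We add two ingredients.

1. **Arithmetic analysis.** The recursion can fail only at certain rational zeros of Laguerre polynomials. We control these zeros using valuations and linear forms in logarithms. The use of valuations to study Laguerre polynomials goes back to Schur.
2. **Restriction to complex null directions.** Along these directions the recursion becomes an ordinary differential equation. It gives uniqueness results even in dimensions where the recursion fails.

## 3 Resonant and non-resonant dimensions

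We first divide the dimensions $D\ge2$ into two groups. Throughout, $h=D/2$ and $n^{\underline i}=n(n-1)\cdots(n-i+1)$. Define the Charlier polynomials

$$
P_k(n,h)=\sum_{i=0}^k\binom ki n^{\underline i}(-h)^{k-i}. \tag{1}
$$

In terms of Laguerre polynomials, $P_k(n,h)=k!\,L_k^{(n-k)}(h)$.

**Definition 3.1.** A *resonance* of dimension $D$ is a pair of integers $k\ge2$, $\ell\ge0$ such that

$$
P_k(n,h)=0,\qquad n=k+\ell+h-1.
$$

Its *order* is $2k-2+\ell$. A dimension is *resonant* if it has a resonance.

There are infinitely many resonant dimensions. Since $P_2=(n-h)^2-n$, the dimension $D=2m(m-1)$ has the resonance $(2,m-1)$ for every $m\ge2$. Two further examples are $(3,4)$ for $D=15$ and $(4,0)$ for $D=12$. In Appendix C we show that resonances are nevertheless rare.

**Proposition 3.2.**

1. Every dimension has finitely many resonances. Their orders are bounded by a computable number $N(D)$.
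2. If $D\ne4$ is a prime power or twice a prime power, then $D$ is non-resonant.
3. The number of resonant dimensions $D\le X$ is $o(X)$.

## 4 Heat flow perspective on zero crossings

Let $\mathcal E$ be the class of finite signed measures on $\mathbb R^D$ satisfying $\int e^{c\|a\|}\,d|\mu|(a)<\infty$ for some $c>0$. Let $\mathcal E_\infty$ be the subclass for which this holds for every $c$. It contains all sub-Gaussian distributions, including the compactly supported ones. Put

$$
\phi_t(x)=(2\pi t)^{-h}e^{-\|x\|^2/2t},\qquad
\rho_t^\mu=\mu*\phi_t,\qquad
M_\mu(\xi)=\int e^{\xi\cdot a}\,d\mu(a).
$$

For a probability measure, the heat equation converts the time score into a spatial quantity:

$$
2t\,\partial_t\log\rho_t^\mu(x)=\frac{t\,\Delta\rho_t^\mu(x)}{\rho_t^\mu(x)}. \tag{2}
$$

Tempczyk et al. (2025) use this identity to compute the bias of intrinsic dimension estimators. We retain only the zero set

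$$
Z_t(\mu)=\{x:\Delta\rho_t^\mu(x)=0\},
$$

which is also defined for signed measures. We write $\mu\preceq\nu$ if $Z_t(\mu)\subseteq Z_t(\nu)$ for an unbounded set of values of $t$. In particular, this holds if the two measures have the same zero sets at all noise levels.

Let $q(\xi)=\xi_1^2+\dots+\xi_D^2$. We regard $M_\mu$ as a formal power series in $\xi$. The next two lemmas are proved in Appendix B. The first turns an inclusion of zero sets into a linear equation.

**Lemma 4.1.** Let $\mu\in\mathcal E$ have total mass one. There is a formal power series $\sigma=q/D+O(\|\xi\|^3)$ such that the operator

$$
\mathcal L G=\sum_{i\ge0}\frac{(-\sigma/2)^i}{i!}\,\Delta^i(qG) \tag{3}
$$

satisfies $\mathcal LM_\nu=0$ for every $\nu\in\mathcal E$ with $\mu\preceq\nu$, including $\nu=\mu$.

The second explains the role of resonances.

**Lemma 4.2.** Suppose that $G\ne0$ is a formal power series with $G(0)=0$ and $\mathcal LG=0$. Then the degree of its lowest nonzero homogeneous part is the order of a resonance.

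## 5 From zero crossings to the data distribution

### 5.1 Identifiability

Our first theorem proves Marr's conjecture, for signals of nonzero mass, in almost every dimension.

**Theorem 5.1.** Let $D$ be non-resonant. If $\mu,\nu\in\mathcal E$, $\mu(\mathbb R^D)\ne0$ and $\mu\preceq\nu$, then $\nu$ is a constant multiple of $\mu$. If both are probability measures, they are equal.

This applies to a set of dimensions of natural density one. The set contains every $D\ne4$ that is a prime power or twice a prime power.

*Proof.* Normalize $\mu$ to have mass one and put $c=\nu(\mathbb R^D)$. The series $G=M_\nu-cM_\mu$ satisfies $G(0)=0$, and $\mathcal LG=0$ by Lemma 4.1. Lemma 4.2 gives $G=0$. A measure in $\mathcal E$ has a real-analytic Fourier transform, so it is determined by its moments. Hence $\nu=c\mu$. The last assertions follow from Proposition 3.2. ∎

The next results hold whether or not the dimension is resonant. They are proved in Appendix D. Call $\omega\in\mathbb C^D\setminus\{0\}$ a *null vector* if $q(\omega)=0$.

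**Theorem 5.2.** Let $D\ge2$, and let $\mu,\nu\in\mathcal E$ be probability measures with $\mu\preceq\nu$. Then $\int H\,d\mu=\int H\,d\nu$ for every harmonic polynomial $H$. Moreover, each of the following conditions implies $\mu=\nu$.

1. The moments of $\mu$ and $\nu$ agree up to order $N(D)$.
2. Both measures have compact support of zero $(D-1)$-dimensional Hausdorff measure.
3. Both measures belong to $\mathcal E_\infty$, and $\lambda\mapsto M_\mu(\lambda\omega)$ has a simple complex zero for some null vector $\omega$.

The simple zero condition concerns only $\mu$, and it is generic.

**Corollary 5.3.** Let $D\ge2$, let $\mu\in\mathcal E_\infty$ be a probability measure, and let $a$ be any point other than its mean. For all but at most two values of $\varepsilon\in(0,1)$, the zero crossings of $(1-\varepsilon)\mu+\varepsilon\delta_a$ determine it among all probability measures in $\mathcal E_\infty$.

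The same identifiability holds on a weakly open and dense subset of the probability measures on any closed ball.

### 5.2 Examples

**The normal distribution in dimension twelve.** The restriction on the dimension in Theorem 5.1 cannot be removed.

**Theorem 5.4.** Let $D=12$ and $0\le\varepsilon<1/4032$. The functions

$$
f_\varepsilon(x)=\Big[1+\varepsilon\big(\|x\|^6-48\|x\|^4+672\|x\|^2-2688\big)\Big]\phi_1(x)
$$

are distinct, strictly positive probability densities. For every $t\ge0$ and every $x$,

$$
\operatorname{sign}\Delta(f_\varepsilon*\phi_t)(x)=\operatorname{sign}\big(\|x\|^2-12(1+t)\big).
$$

*Proof.* Write $\Delta^k\phi_T=T^{-k}p_k(u)\phi_T$, where $u=\|x\|^2/T$. The heat equation gives $\Delta^{k+1}\phi_T=2\partial_T\Delta^k\phi_T$, so

$$
p_{k+1}=(u-12-2k)p_k-2up_k',\qquad p_0=1.
$$

Consequently,

$$
\begin{aligned}
p_1&=u-12,\\
p_2&=u^2-28u+168,\\
p_3&=u^3-48u^2+672u-2688,\\
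p_4&=(u-12)\,Q(u),\qquad Q(u)=u^3-60u^2+1008u-4032.
\end{aligned}
$$

The quadratics $u^2-48u+672$ and $u^2-60u+1008$ have negative discriminants. Thus $p_3\ge-2688$ and $Q\ge-4032$ on $[0,\infty)$.

It follows that $f_\varepsilon=\phi_1+\varepsilon\Delta^3\phi_1$ is positive. Its integral is one, because $\int\Delta^3\phi_1=0$. With $T=1+t$,

$$
\Delta(f_\varepsilon*\phi_t)=\Delta\phi_T+\varepsilon\Delta^4\phi_T
=\frac{u-12}{T}\left(1+\frac{\varepsilon Q(u)}{T^3}\right)\phi_T.
$$

The factor in parentheses is strictly positive. ∎

Here $M_{f_\varepsilon}=e^{q/2}(1+\varepsilon q^3)$ equals one on every null vector, so the third condition of Theorem 5.2 fails. The moments first differ at order six, which is the order of the resonance $(4,0)$.

**Images with dyadic side lengths.** Single-channel images of size $2^j\times2^j$, with $j\ge2$, lie in a non-resonant dimension. Every distribution of such images with bounded pixel values is therefore determined by the sign of its time score.

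**Two data points.** Let $\mu=w\delta_a+(1-w)\delta_b$, with $a\ne b$ and $0<w<1$. If $\omega\cdot(a-b)\ne0$, then $M_\mu(\lambda\omega)$ has infinitely many zeros, all simple. Thus $\mu$ is identifiable among the probability measures in $\mathcal E_\infty$ in every dimension, including twelve.

**Unions of manifolds.** Consider the distributions supported on finite unions of compact submanifolds of dimension at most $D-2$. The second condition of Theorem 5.2 shows that zero crossings distinguish any two of them. The manifolds may be unknown, intersect, and have different dimensions. No density on them is required.

## 6 Conclusions

Marr's conjecture for exponentially decaying data distributions is true in almost every dimension and false in dimension twelve. In every dimension it holds for generic light-tailed data, and within the class of compactly supported data of codimension at least two.

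We have not classified all the exceptions. A resonance is necessary for failure, but we do not know whether it is sufficient for two probability measures to have equal zero sets. The first undecided dimension is four. We also do not know whether a compactly supported probability counterexample exists in any dimension. Stability under errors in the decision boundaries is another open direction.

## A Additional clarifications

**Zeros or sign changes?** The uniqueness proofs use only zeros at which $\Delta\rho_t^\mu$ changes sign along a ray from the origin. The counterexample has identical signs everywhere. All results therefore hold under either meaning of "zero crossing".

**Signals of zero mass.** Theorem 5.1 allows signed measures, but requires $\mu(\mathbb R^D)\ne0$. We make no claim about the remaining case, which does not arise for data distributions.

### A.1 Results used

**Linear forms in logarithms** (Baker and Wüstholz 1993). Let $p_1,\dots,p_r$ be primes, and let $b_1,\dots,b_r$ be integers of absolute value at most $H$, where $H\ge3$. If $\Lambda=\sum_i b_i\log p_i\ne0$, then

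$$
\log|\Lambda|>-(16r)^{2r+4}\,\log H\prod_{i=1}^r\max(1,\log p_i). \tag{4}
$$

**Prime factors of typical integers** (Hardy–Ramanujan and Dickman; see Tenenbaum 2015). Only $o(X)$ integers up to $X$ have more than $2\log\log X$ distinct prime factors. For fixed $\delta\in(0,1)$, the proportion with no prime factor above $X^\delta$ has a limit as $X\to\infty$. This limit tends to zero as $\delta\to0$.

**Totally ramified values** (Nevanlinna; see Hayman 1964, Chapter 2). If $f$ is a nonconstant entire function, there are at most two values $b\in\mathbb C$ for which $f-b$ has no simple zero.

## B The zero set at large noise

**Proof of Lemma 4.1.** We use the Appell change of variables $s=1/t$, $\xi=x/t$. Direct differentiation gives

$$
\Delta\rho_t^\nu(x)=\phi_t(x)\,U_\nu(\xi,s),\qquad
U_\nu(\xi,s)=\int\big(\|\xi-sa\|^2-Ds\big)e^{\xi\cdot a-s\|a\|^2/2}\,d\nu(a).
$$

For $\nu\in\mathcal E$, the function $U_\nu$ is smooth for small $\xi$ and $s\ge0$, including at $s=0$. Differentiating under the integral shows that

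$$
\partial_sU_\nu=-\tfrac12\Delta_\xi U_\nu,\qquad U_\nu(\xi,0)=q(\xi)M_\nu(\xi).
$$

Its Taylor series at the origin is therefore

$$
\widehat U_\nu(\xi,s)=\sum_{i\ge0}\frac{(-s/2)^i}{i!}\Delta^i(qM_\nu).
$$

Since $\mu$ has mass one,

$$
U_\mu(\xi,s)=q(\xi)-Ds+O(\|\xi\|^3+s\|\xi\|+s^2). \tag{5}
$$

By the formal implicit function theorem, there is a unique series $\sigma$ with $\sigma(0)=0$ and $\widehat U_\mu(\xi,\sigma(\xi))=0$. Its leading term is $q/D$. With this choice, $\mathcal LM_\nu=\widehat U_\nu(\xi,\sigma(\xi))$.

Now suppose that $\mu\preceq\nu$, and let $t_j\to\infty$ be scales at which the inclusion holds. Put $s_j=1/t_j$ and fix a real unit vector $\theta$. By (5), for large $j$ the analytic function $r\mapsto U_\mu(r\theta,s_j)$ changes sign at some point

$$
r_j\in\big(\sqrt{Ds_j/2},\ \sqrt{2Ds_j}\big).
$$

Both $U_\mu$ and $U_\nu$ vanish at $(r_j\theta,s_j)$.

Let $\sigma_m$ be the truncation of $\sigma$ at degree $m\ge2$. For small $r>0$ we have $\sigma_m(r\theta)>0$ and

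$$
U_\mu(r\theta,\sigma_m(r\theta))=O(r^{m+1}).
$$

Since $\partial_sU_\mu\le-D/2$ near the origin, the mean value theorem gives $s_j=\sigma_m(r_j\theta)+O(r_j^{m+1})$. Hence

$$
U_\nu(r_j\theta,\sigma_m(r_j\theta))=O(r_j^{m+1}).
$$

As $r_j\to0$, every homogeneous part of $\mathcal LM_\nu$ of degree at most $m$ vanishes at $\theta$. Both $m$ and $\theta$ were arbitrary, so $\mathcal LM_\nu=0$. ∎

We will use the following identity twice. If $E=\xi\cdot\nabla$ is the Euler operator and $k\ge1$, the product rule gives

$$
\Delta(q^kg)=4k\,q^{k-1}(E+h+k-1)g+q^k\Delta g. \tag{6}
$$

**Proof of Lemma 4.2.** Let $G_m$ be the lowest nonzero homogeneous part of $G$, so that $m\ge1$. It has a unique decomposition

$$
G_m=\sum_{\substack{k\ge1,\ \ell\ge0\\2k-2+\ell=m}}q^{k-1}H_\ell,
$$

where $H_\ell$ is a homogeneous harmonic polynomial of degree $\ell$. For each summand put $n=k+\ell+h-1$. By (6),

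$$
\Delta^i(q^kH_\ell)=4^ik^{\underline i}n^{\underline i}q^{k-i}H_\ell
$$

for $i\le k$, and the left side vanishes for $i>k$. The part of $\mathcal LG$ of degree $m+2$ is thus

$$
\sum_{i\ge0}\frac{(-q/(2D))^i}{i!}\Delta^i(qG_m)
=\sum_{k,\ell}(-h)^{-k}P_k(n,h)\,q^kH_\ell.
$$

Uniqueness of the decomposition gives $P_k(n,h)H_\ell=0$ for every summand. When $k=1$, we have $P_1(n,h)=\ell=m\ne0$. Any nonzero summand therefore corresponds to a resonance of order $m$. ∎

## C Arithmetic of resonances

Let $v_p$ denote the $p$-adic valuation on $\mathbb Q$. Throughout this appendix, $(k,\ell)$ is a resonance and $n=k+\ell+h-1$. Thus $n-h$ is a positive integer and $n\ge k$. If $D\ge3$, then $n>k$.

**Lemma C.1.**

1. We have $\sqrt n<\sqrt k+\sqrt h$.
2. Let $p$ be an odd prime, or let $p=2$ and $D$ be even. If $v_p(k)>0$ or $v_p(n)>0$, then $v_p(h)>0$. In particular, every prime factor of $2k$ or $2n$ divides $2D$.
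3. If $D$ is odd, then $k$ is odd.

*Proof.* The exponential generating function of (1) is $(1+z)^ne^{-hz}$. Differentiating it gives

$$
P_{j+1}=(n-h-j)P_j-jhP_{j-1},\qquad P_0=1,\quad P_1=n-h. \tag{7}
$$

Hence $P_k(\cdot,h)$ is the characteristic polynomial of a symmetric tridiagonal matrix. Its diagonal entries are $h+j$ for $0\le j<k$, and its off-diagonal entries are $\sqrt{jh}$ for $1\le j<k$. Gershgorin's theorem bounds every root by

$$
h+k-1+2\sqrt{(k-1)h}<(\sqrt k+\sqrt h)^2.
$$

This proves the first assertion.

Under the hypotheses of the second, $h$, $n$ and all the $\binom ni$ have nonnegative valuation. For $1\le i\le k$, the number

$$
\binom ki n^{\underline i}=k^{\underline i}\binom ni
$$

has valuation at least $\max(v_p(k),v_p(n))>0$. Reducing (1) modulo $p$ gives $h^k\equiv0$.

For the third assertion, $v_2(h)=-1$ and $n-h$ is an integer. Induction in (7) gives

$$
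v_2(P_{2j})=-j,\qquad v_2(P_{2j+1})\ge-j.
$$

Indeed, in the formula for $P_{2j+2}$, the second term has valuation $-j-1$ and the first has valuation at least $-j$. Both terms in the formula for $P_{2j+3}$ then have valuation at least $-j-1$. Thus $P_k\ne0$ for even $k$. ∎

If $D=2$, then $h=1$. The second assertion says that $k$ has no prime factor, so there is no resonance. We assume $D\ge3$ from now on.

**Lemma C.2.** Let $r$ be the number of distinct prime factors of $2D$, and put $A=(16r)^{2r+4}(\log D)^r$. Every resonance satisfies $\log(2n)\le16A^2$.

*Proof.* Write $L=\log(2n)$ and note that $A\ge\log(16D)$. The claim is immediate if $n<4h$. Otherwise, Lemma C.1 gives

$$
0<\Lambda:=\log(n/k)\le-2\log\big(1-\sqrt{h/n}\big)\le4\sqrt{h/n}=4\sqrt D\,e^{-L/2}.
$$

By the same lemma, $\Lambda=\log(2n)-\log(2k)$ is an integer combination of logarithms of the primes dividing $2D$. Its coefficients have absolute value at most $2L$, and $2L\ge3$. Inequality (4) yields

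$$
L\le\log(16D)+2A\log(2L)\le A+2A\sqrt{2L}.
$$

This is impossible if $L>16A^2$. ∎

**Proof of Proposition 3.2, part 1.** The order of a resonance is at most $2n$. By Lemma C.2 we may take $N(D)=\lceil e^{16A^2}\rceil$. Only finitely many pairs $(k,\ell)$ have order at most this number. For $D=2$, take $N(2)=0$. ∎

**Proof of Proposition 3.2, part 2.** Write $D=2p^a$, or $D=p^a$ with $p$ odd, where $a\ge1$. In both cases $v_p(h)=a$. If $p=2$, then $a\ge2$, because $D\ne4$.

By Lemma C.1, $k=p^b$ with $b\ge1$. Similarly, $n=p^c$ if $D$ is even, and $2n=p^c$ if $D$ is odd. Since $n\ge k$, we have $c\ge b$.

The size bound in Lemma C.1 gives $n<4p^{\max(a,b)}$. Thus $p^c<8p^{\max(a,b)}$ for odd $p$, and $p^c<4p^{\max(a,b)}$ for $p=2$. In either case,

$$
c\le\max(a,b)+1. \tag{8}
$$

Now consider

$$
0=\frac{P_k(n,h)}{k!}=\sum_{i=0}^k\binom ni\frac{(-h)^{k-i}}{(k-i)!}.
$$

For $1\le j<k$ we have $v_p(n-j)=v_p(j)$. Hence $v_p\binom ni=c-v_p(i)$ for $1\le i\le k$. Also, $v_p(h^j/j!)\ge0$ for every $j$.

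The term with $i=k$ has valuation $c-b$, and all terms with $0<i<k$ have larger valuation. The term with $i=0$ must therefore also have valuation $c-b$. Since $v_p(k!)=(k-1)/(p-1)$, this means

$$
c-b=ak-\frac{k-1}{p-1}.
$$

For odd $p$, it follows that $c\ge b+2+3(a-1)$. For $p=2$, it follows that $c\ge b+2a-1$, where $a\ge2$. Both inequalities contradict (8). ∎

For the density statement we need one more divisibility constraint.

**Lemma C.3.** For every odd prime $p$ dividing $D$, there is an integer $j$ with

$$
1\le j\le\min\big(k,\,2\log(2n)\big),\qquad p\mid 2(n-k+j).
$$

*Proof.* Dividing (1) by $n^{\underline k}>0$ and reversing the order of summation gives

$$
0=1+\sum_{i=1}^k\binom ki\frac{(-h)^i}{\prod_{j=1}^i(n-k+j)}.
$$

Some summand has nonpositive valuation. Since $v_p(h)\ge1$, its index $i$ satisfies

$$
i\le\sum_{j=1}^iv_p(n-k+j).
$$

Choose $j_0\le i$ maximizing $v_p(n-k+j)$. This maximum is positive and at most $\log(2n)$. For $j\ne j_0$ we have $v_p(n-k+j)\le v_p(j-j_0)$. The product of the numbers $|j-j_0|$ is $(j_0-1)!\,(i-j_0)!$, which divides $(i-1)!$. Therefore

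$$
i\le\log(2n)+v_p\big((i-1)!\big)\le\log(2n)+i/2.
$$

So $j_0\le i\le2\log(2n)$, as required. ∎

**Proof of Proposition 3.2, part 3.** Fix $\delta\in(0,1)$. By the results on typical integers in Appendix A.1, it suffices to show that $o(X)$ resonant dimensions $D\le X$ have both of the following properties:

- $D$ has at most $2\log\log X$ distinct prime factors.
- $D$ has a prime factor $p>X^\delta$.

Take $X$ large, so that $p$ is odd. By Lemma C.2, all resonances of these dimensions satisfy

$$
\log(2n)\le B,\qquad B=\exp\big(O((\log\log X)^2)\big).
$$

Write $D=pD'$, where $D'\le X^{1-\delta}$. We fix $D'$ and count the possible primes $p$.

For each such $p$, choose a resonance and write

$$
k=p^bk',\qquad 2n=p^cn',
$$

with $k'$ and $n'$ coprime to $p$. By Lemma C.1, every prime factor of $k'$ or $n'$ divides $2D'$. All exponents in these factorizations are at most $2B$. Choose also the integer $j\le2B$ supplied by Lemma C.3. The number of possible tuples $(j,b,c,k',n')$ is at most

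$$
(2B+1)^{O(\log\log X)}=\exp\big(O((\log\log X)^3)\big). \tag{9}
$$

Fix a tuple that occurs. Reducing $2n-2k+2j$ modulo $p$ shows that $p$ divides the fixed integer

$$
m=n'\mathbf 1_{\{c=0\}}-2k'\mathbf 1_{\{b=0\}}+2j.
$$

We have $|m|\le2e^B$. If $m\ne0$, this leaves $O(B)$ choices of $p$.

If $b\ge1$, then $m>0$. If $b=c=0$, then $m=2(n-k+j)>0$. So $m=0$ is possible only when $b=0$, $c\ge1$ and $k=j$. In that case, $p$ is a root of the fixed polynomial

$$
y\longmapsto P_k\big(n'y^c/2,\ D'y/2\big). \tag{10}
$$

The homogeneous part of highest degree in $P_k(n,h)$ is $(n-h)^k$. Moreover, $n'y^c-D'y$ has degree exactly $c$; when $c=1$, this follows from $n>h$. Thus (10) is nonzero and has degree $ck\le4B^2$.

Each tuple therefore allows $O(B^2)$ primes. By (9), summing over tuples and over $D'$ gives at most

$$
X^{1-\delta}\exp\big(O((\log\log X)^3)\big)=o(X)
$$

dimensions. ∎

## D Restriction to null directions

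For $D=2$, Theorem 5.2 and Corollary 5.3 follow from Theorem 5.1. Assume $D\ge3$.

The polynomial $q$ is then irreducible over $\mathbb C$, and the null vectors form a connected complex manifold. Applying the Nullstellensatz to each homogeneous part shows that a formal series $g$ is divisible by $q$ exactly when $g(\lambda\omega)\equiv0$ for every null vector $\omega$.

**Lemma D.1.** Let $\mu$ and $\mathcal L$ be as in Lemma 4.1. Suppose that $\mathcal LG=0$ and $G=q^{k-1}g$, where $k\ge1$. For a null vector $\omega$, put

$$
f(\lambda)=M_\mu(\lambda\omega),\qquad
\gamma(\lambda)=g(\lambda\omega),\qquad
\vartheta=\lambda\frac d{d\lambda}.
$$

Then

$$
\sum_{i=0}^k\binom ki(-f)^i\,(hf+\vartheta f)^{k-i}\,\big[(\vartheta+h+k-1)^{\underline i}\gamma\big]=0. \tag{11}
$$

*Proof.* The equation $\mathcal LM_\mu=0$ has the form

$$
qM_\mu=\sigma\big(\tfrac12\Delta(qM_\mu)+\sigma R\big)
$$

for a formal series $R$. The factor in parentheses has constant term $D$, so it is invertible. Hence $\sigma=q\tau$ for a formal series $\tau$. Dividing by $q$ and using (6) gives

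$$
M_\mu\equiv2\tau\,(h+E)M_\mu\pmod q. \tag{12}
$$

For $0\le i\le k$, induction using (6) gives

$$
\Delta^i(q^kg)\equiv4^ik^{\underline i}q^{k-i}(E+h+k-1)^{\underline i}g\pmod{q^{k-i+1}}.
$$

The terms of (3) with $i>k$ are divisible by $q^{k+1}$. Dividing $\mathcal LG=0$ by $q^k$, we obtain

$$
\sum_{i=0}^k\binom ki(-2\tau)^i(E+h+k-1)^{\underline i}g\equiv0\pmod q.
$$

On the line $\xi=\lambda\omega$, the operator $E$ becomes $\vartheta$, and (12) becomes $2\tau=f/(hf+\vartheta f)$. Clearing denominators gives (11). ∎

**Lemma D.2.** Suppose that entire functions $f$ and $\gamma$ satisfy (11) with $k\ge2$. If $f$ has a simple zero $\lambda_0\ne0$, then $\gamma\equiv0$.

*Proof.* Suppose otherwise. With $z=\lambda-\lambda_0$, write

$$
f=f_1z+O(z^2),\qquad \gamma=\gamma_rz^r+O(z^{r+1}),
$$

where $f_1\gamma_r\ne0$ and $r\ge0$ is an integer. Then $hf+\vartheta f=\lambda_0f_1+O(z)$, and

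$$
z^i(\vartheta+h+k-1)^{\underline i}\gamma=\lambda_0^i\,r^{\underline i}\,\gamma_rz^r+O(z^{r+1}).
$$

The coefficient of $z^r$ in (11) is therefore

$$
(\lambda_0f_1)^k\gamma_r\sum_{i=0}^k(-1)^ik^{\underline i}\binom ri.
$$

The sum is an integer congruent to $1$ modulo $k$, so it is nonzero. This contradicts (11). ∎

**Proof of Theorem 5.2.** Suppose that $\mu\ne\nu$, and put $G=M_\nu-M_\mu$. Then $G\ne0$, $G(0)=0$ and $\mathcal LG=0$. Write $G=q^{k-1}g$, where $g$ is not divisible by $q$.

*Harmonic moments.* If $k=1$, equation (11) reads $\gamma\,\vartheta f-f\,\vartheta\gamma=0$. Since $f(0)=1$, the formal series $\gamma/f$ is constant, with value $G(0)=0$. This holds for every null vector, so $q$ divides $g$, a contradiction. Hence $k\ge2$.

We can therefore write $G=qG_1$. For every harmonic polynomial $H$,

$$
\int H\,d(\nu-\mu)=\big[H(\partial)(qG_1)\big](0)=\big[(\Delta H)(\partial)G_1\big](0)=0.
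$$

It remains to derive a contradiction from each of the three conditions.

*Condition 1.* By Lemma 4.2 and Proposition 3.2, the lowest nonzero part of $G$ has degree at most $N(D)$. So some moment of order at most $N(D)$ differs.

*Condition 2.* Let $K$ be the union of the two supports. It is compact and has zero $(D-1)$-dimensional Hausdorff measure. Radial projection from any point outside $K$ is Lipschitz on $K$, so almost every ray from that point misses $K$. Hence $\mathbb R^D\setminus K$ is connected.

Consider the locally integrable Newton potential

$$
V(x)=\int\|x-a\|^{2-D}\,d(\nu-\mu)(a).
$$

For large $\|x\|$, the integrand is a uniform limit on $K$ of harmonic polynomials in $a$. Thus $V(x)=0$ for large $\|x\|$. By analyticity, $V$ vanishes on all of $\mathbb R^D\setminus K$, and so almost everywhere. Its distributional Laplacian is a nonzero constant times $\nu-\mu$. This gives $\mu=\nu$.

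*Condition 3.* Now $G$ is entire, and so is $g$. To see this, note that $q$ is monic of degree two in $\xi_D$. Weierstrass division of an entire function by $q$ gives an entire quotient and a remainder of degree at most one in $\xi_D$. If the function is formally divisible by $q$, uniqueness of formal division forces the remainder to vanish. Apply this $k-1$ times.

By assumption, $\lambda\mapsto M_\mu(\lambda\omega_0)$ has a simple zero for some null vector $\omega_0$. This zero is not the origin, because $M_\mu(0)=1$. By Rouché's theorem, a simple zero persists for all null vectors $\omega$ near $\omega_0$.

For each such $\omega$, Lemmas D.1 and D.2 give $g(\lambda\omega)\equiv0$. Thus $g$ vanishes on an open subset of the connected manifold of null vectors, and hence on all of it. Therefore $q$ divides $g$, a contradiction. ∎

**Proof of Corollary 5.3.** Null vectors span $\mathbb C^D$. Since $a$ is not the mean of $\mu$, we can choose a null vector $\omega$ such that

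$$
F(\lambda)=e^{-\lambda\omega\cdot a}M_\mu(\lambda\omega)
$$

has $F'(0)\ne0$. Along this direction, the moment generating function of $(1-\varepsilon)\mu+\varepsilon\delta_a$ equals

$$
(1-\varepsilon)\,e^{\lambda\omega\cdot a}\left(F(\lambda)+\frac{\varepsilon}{1-\varepsilon}\right).
$$

By Nevanlinna's theorem in Appendix A.1, it has a simple zero for all but at most two values of $\varepsilon$. Theorem 5.2 then gives identifiability.

For measures on a closed ball, choose $a$ in the ball and let $\varepsilon\to0$. This shows that the simple zero condition is weakly dense. Weak convergence on the ball implies locally uniform convergence of moment generating functions, so Rouché's theorem shows that the condition is also open. ∎
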